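# Zero-Error Entanglement-Assisted Visible Compression via Poisson Functional Representation: Optimal Rates and Pointwise Redundancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variable-length compression of a finite memoryless classical source into finite-dimensional quantum states, using shared entanglement and a one-way classical description, when no error is allowed. We determine the optimal rate of lossy compression with an almost sure bound on the distortion, and the optimal rate of exact simulation of a classical-quantum channel. Both are optimizations over analytic matrix functions on a single copy of the system. They become finite-dimensional when the distortion observables are projectors or the channel outputs are pure. Unlike their classical counterparts, these rates can exceed the corresponding mutual information rates, and we characterize equality by commutation conditions. When the guaranteed distortion may vary, we also determine the optimal description length pointwise, within $O(\log n)$ at blocklength $n$.

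## I. Introduction

In classical variable-length coding, forbidding errors does not increase the rate. $D$-semifaithful codes, which meet a distortion bound almost surely, attain the rate-distortion function [2], [3]. Their optimal length follows the tilted information of the source within $O(\log n)$ [4]. Likewise, with common randomness, a channel can be simulated exactly at a rate equal to its mutual information [5], [6].

The Poisson functional representation [7], [8] gives one-shot results of both kinds. Li [1] used it to bound the pointwise source-distortion-wise redundancy (PSDR), which compares the length with an amount of information depending on the source and on the distortion incurred. The logarithmic terms of the classical theory have since been sharpened [9], [10].

In *visible* quantum compression, the encoder observes a classical source and the decoder outputs a quantum state. With shared entanglement and vanishing error, a classical-quantum channel can be simulated at its Holevo information [11]. Minimizing this quantity gives the rate-distortion function $R(D)$ for expected distortion [12], [13]. Positive excess-distortion probabilities were studied in [14]. Quantum rejection sampling appears in [15], and it was shown in [16] that the one-shot expected length can be far larger than the Holevo information. To our knowledge, the asymptotic zero-error rates have not been determined.

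In this paper, we determine these rates for finite memoryless sources, finite-dimensional outputs, and one-way classical descriptions with shared entanglement.

- We find the optimal rate $R_0(D)$ of $D$-semifaithful schemes for $D>0$, assuming as usual that each source symbol can be reproduced with zero distortion (Corollary 5). This follows from PSDR bounds that match within $O(\log n)$ (Corollary 4). For projective distortion observables, the formula is an optimization over two matrices (Corollary 7).
- The functions $R_0$ and $R$ have the same supporting line of a given negative slope if and only if an optimal average output commutes with all distortion observables (Theorem 6). Thus almost sure distortion can cost a strictly larger rate.
- We find the optimal rate of exact simulation of a classical-quantum channel. It equals the Holevo information if and only if every output state commutes with the average output (Theorem 8).

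The schemes apply the Poisson functional representation to an ensemble steered by the encoder. For exact simulation, this ensemble is Matsumoto's reverse test [17]. The shared state is the de Finetti state of [18]. Product states, the analogue of i.i.d. codebooks, can have a strictly worse rate.

The main new step is an additivity theorem. It combines complex interpolation of families of norms [19] with an argument modelled on Csiszár's dual form of the rate-distortion function [20].

### Notations

Logarithms are natural, and $|M|$ is the number of bits in $M$ times $\log 2$. The source symbols are i.i.d. copies of $X$, which has full support on a finite set. Write $A^*$ for the adjoint, $\|A\|$ for the Hilbert–Schmidt norm, and $S(\cdot\|\cdot)$ for the quantum relative entropy. For a sequence $x^n$, the objects $\rho_{x^n}$, $T_{x^n}$ and $\Lambda_{x^n,z}$ are tensor products over the positions, whereas $\Delta_{x^n}$ and $\alpha(x^n)$ are sums.

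## II. Main Result

In a *scheme* of blocklength $n$, the encoder and decoder share an entangled state independent of $X^n$. As with common randomness, the supply may be infinite. The encoder observes $X^n$, measures its share, and sends a description, which is a positive integer $K$ or a prefix-free string $M$. The decoder applies a channel, chosen according to the description, to its share. The output is the *reconstruction*, a state on $(\mathbb C^d)^{\otimes n}$.

Let $\tau_{x^n,m}$ be the reconstruction given $X^n=x^n$ and $M=m$, multiplied by $\mathbb P(M=m\mid X^n=x^n)$. Averaged over the encoder's outcomes, the decoder's share does not depend on $x^n$. Hence
$$\tau_{x^n,m}\le\sigma_m\quad\text{for all }x^n,\tag{1}$$
where the state $\sigma_m$ is the output of the $m$-th decoding channel on the unconditioned share. This is the only property of schemes that our converses use.

Let $\mathcal G\subset\mathbb C$ be a disc, a half-plane or a strip, and fix a *base point* $b\in\mathcal G$. Let $\mu$ be the harmonic measure on $\partial\mathcal G$ seen from $b$. A bounded analytic function $A$ has boundary values almost everywhere, and $A(b)=\int A\,d\mu$.

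Fix positive definite $d\times d$ matrices $T_x$, and quantum channels $\Lambda_{x,z}$ on $\mathbb C^d$ that are measurable in $z\in\partial\mathcal G$. Consider a family $A=(A_{x^n})$ of bounded analytic matrix functions on $\mathcal G$, with $d^n$ rows and finitely many columns. We call it *admissible at blocklength $n$* if there is a measurable state-valued function $s$, not depending on $x^n$, such that
$$A_{x^n}(z)A_{x^n}(z)^*\le\Lambda_{x^n,z}(s(z))\quad\text{for all }x^n\text{ and a.e. }z\in\partial\mathcal G.$$
Define
$$v_{x^n}(A):=\|T_{x^n}^{1/2}A_{x^n}(b)\|^2,\qquad\Psi:=\sup_A\mathbb E[\log v_X(A)],\tag{2}$$
where the supremum is over families admissible at blocklength $1$.

**Theorem 1.** *Assume $\Psi>-\infty$. The supremum in (2) is attained by a family $A$ with the following property. Let $\alpha(x):=-\log v_x(A)$. For every $n$ and every family $A'$ admissible at blocklength $n$,*
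$$\mathbb E\big[e^{\alpha(X^n)}v_{X^n}(A')\big]\le1.\tag{3}$$
*In particular, $\mathbb E[\log v_{X^n}(A')]\le n\Psi$.*

A half-plane will give lossy compression, and a strip will give exact simulation. In both cases, every scheme produces admissible families, so (3) is a converse. The matching scheme is built from the maximizer.

The proof uses the following classical result.

**Lemma 2** (Matrix spectral factorization [21], [22]). *Let $B$ be a measurable matrix function on $\partial\mathcal G$ with $\epsilon I\le B\le\epsilon^{-1}I$ for some $\epsilon>0$. There is a square matrix function $L$ such that $L$ and $L^{-1}$ are bounded and analytic on $\mathcal G$, and $LL^*=B$ a.e. on $\partial\mathcal G$.*

For any such $L$ and any bounded analytic $A$, the maximum principle applied to $L^{-1}A$ gives
$$AA^*\le LL^*\text{ a.e. on }\partial\mathcal G\quad\Longrightarrow\quad A(b)A(b)^*\le L(b)L(b)^*.\tag{4}$$

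*Proof of Theorem 1.* Fix $\epsilon\in(0,1)$. For a state-valued function $s$ and a bounded analytic $d\times d$ function $U$, let
$$\mathcal Q_x^s(U):=\int\operatorname{tr}\big[U(\Lambda_{x,z}(s)+\epsilon I)U^*\big]d\mu,\qquad Z_x(s):=\inf_{U(b)=T_x^{1/2}}\mathcal Q^s_x(U).$$
By Lemma 2, factor $\Lambda_{x,z}(s)+\epsilon I=A_xA_x^*$, and let $U_x:=T_x^{1/2}A_x(b)A_x^{-1}$. If $U(b)=T_x^{1/2}$, then the $\mu$-mean of $UA_x$ is the constant $U_xA_x$. Therefore
$$\mathcal Q^s_x(U)=v_x(A)+\mathcal Q^s_x(U-U_x),\tag{5}$$
and $Z_x(s)=v_x(A)>0$.

The state-valued functions form a weak-* compact subset of $L^\infty(\mu)$. Each $Z_x$ is an infimum of continuous functions, and so is upper semicontinuous. We may thus choose $s$ to maximize $\mathbb E[\log Z_X(s)]$.

Consider another state-valued function $s'$, and let $e_x:=\mathcal Q_x^{s'}-\mathcal Q_x^s$. This quadratic form satisfies $|e_x|\le\mathcal Q^s_x/\epsilon$. Writing $w^2=\mathcal Q^s_x(U-U_x)$, we obtain $e_x(U)\ge e_x(U_x)-\kappa(w+w^2)$, where $\kappa$ does not depend on $U$. By (5), as $\eta\downarrow0$,
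$$\begin{aligned}Z_x(s+\eta(s'-s))&\ge Z_x(s)+\eta e_x(U_x)+\inf_{w\ge0}\{w^2-\eta\kappa(w+w^2)\}\\&=Z_x(s)+\eta e_x(U_x)-O(\eta^2).\end{aligned}$$
Maximality of $s$ now gives $\int\operatorname{tr}[N(s'-s)]\,d\mu\le0$, where
$$N(z):=\mathbb E\big[\Lambda_{X,z}^\dagger(U_X^*U_X)/v_X(A)\big]\ge0,$$
and $\dagger$ denotes the adjoint of a channel. Take $s'(z)$ to be the normalized projector onto the top eigenspace of $N(z)$. It follows that, almost everywhere, the top eigenvalue of $N$ equals
$$\operatorname{tr}[Ns]\le\mathbb E\big[\|U_XA_X\|^2/v_X(A)\big]=1.$$

Let $A'$ be admissible at blocklength $n$, with state function $\tilde s$, and let $U_{x^n}:=\bigotimes_iU_{x_i}$. Since $v_{x^n}(A')\le\int\|U_{x^n}A'_{x^n}\|^2d\mu$, we have
$$\mathbb E\left[\frac{v_{X^n}(A')}{\prod_iv_{X_i}(A)}\right]\le\int\operatorname{tr}[N^{\otimes n}\tilde s]\,d\mu\le1.\tag{6}$$

Finally, let $\epsilon\to0$ along a sequence on which $s$ and the uniformly bounded functions $A_x$ converge weak-*. The limits of the $A_x$ are bounded and analytic, and the values $A_x(b)$ converge. The linear constraint
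$$\begin{pmatrix}\Lambda_{x,z}(s)+\epsilon I&A_x\\A_x^*&I\end{pmatrix}\ge0$$
passes to the limit, so the limiting family is admissible. Since $\Psi>-\infty$, (6) with $n=1$ keeps each $v_x(A)$ away from zero. Hence (6) gives (3) in the limit. Jensen's inequality gives the last claim, and shows that $A$ is a maximizer. ∎

We now describe the coding construction.

**Lemma 3** (Poisson functional representation by steering). *Fix a state $\Omega$ on $(\mathbb C^d)^{\otimes n}$. For each $x^n$, fix a finite decomposition $\Omega=\sum_aq(a)\phi_a$ into states, with $q>0$, and a distribution $p$ on the labels. There is a scheme with integer description $K$ in which, given $x^n$, the encoder obtains a label $a\sim p$, the reconstruction given $(K,a)$ is $\phi_a$, and*
$$\mathbb E[K\mid a]\le p(a)/q(a)+1,\qquad\mathbb E[\log K]\le D_{\rm KL}(p\|q)+\log2.$$

*Proof.* The parties share a sequence of purifications of $\Omega$. By [23], the encoder can measure its halves so that the outcomes $a_1,a_2,\ldots$ are i.i.d. with law $q$, and the decoder's $i$-th register is left in the state $\phi_{a_i}$. The encoder privately generates a rate-one Poisson process $(\Theta_i)$ and sends
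$$K=\operatorname{argmin}_i\Theta_i\,q(a_i)/p(a_i).$$
The decoder outputs its $K$-th register. The label $a=a_K$ has law $p$ and satisfies both bounds, by the classical Poisson functional representation [7], [8] in the form given in [1, Section II]. ∎

When $\mathbb E[\log K]=O(n)$, the Elias delta code turns $K$ into a prefix-free description with $\mathbb E|M|\le\mathbb E[\log K]+O(\log n)$.

We use the following state from [18]. Let $\Omega_n$ be the marginal on $(\mathbb C^d)^{\otimes n}$ of the maximally mixed state on the symmetric subspace of $(\mathbb C^d\otimes\mathbb C^d)^{\otimes n}$. This subspace has dimension $c_n\le(n+1)^{d^2-1}$, and contains a purification of every $s^{\otimes n}$. Hence
$$s^{\otimes n}\le c_n\Omega_n\quad\text{for every state }s.\tag{7}$$
One shared state can therefore replace all the boundary states $s(z)^{\otimes n}$ at once.

## III. Pointwise Redundancy

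Fix distortion observables $\Delta_x\ge0$ on $\mathbb C^d$, each with a nontrivial kernel. For example, $\Delta_x=I-\psi_x\psi_x^*$ tests whether the reconstruction is the pure state $\psi_x$.

A scheme has *guaranteed distortion* $\delta$ if the encoder also produces a number $\delta$, taking finitely many values, such that the reconstruction given $(X^n,M,\delta)$ is supported on the spectral subspace $\{\Delta_{X^n}\le\delta\}$. Measuring the distortion then gives at most $\delta$ almost surely. The value of $\delta$ need not be sent. The scheme is *$D$-semifaithful* if $\delta=nD$.

For $\lambda>0$, apply Theorem 1 with
$$\mathcal G=\{\operatorname{Re}z>0\},\quad\Lambda_{x,it}(s)=e^{it\Delta_x}se^{-it\Delta_x},\quad T_x=e^{-\lambda\Delta_x},\quad b=\lambda/2.\tag{8}$$
The constant family $I/\sqrt d$ is admissible, so $\Psi$ is finite. Define
$$F(\lambda):=-\Psi=\mathbb E[\alpha(X)],\qquad\jmath(x^n,\delta):=\alpha(x^n)-\lambda\delta.$$
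The quantity $\jmath$ plays the role of the tilted information in the PSDR of [1].

**Corollary 4** (PSDR). *Fix $\lambda>0$ and $n$.*

*(a) There is a scheme with integer description and guaranteed distortion $\delta$ such that, for every $x^n$ and $\gamma\in\mathbb R$,*
$$\mathbb P\big(\log K-\jmath(x^n,\delta)\ge\log c_n+\gamma\mid X^n=x^n\big)\le2e^{-\gamma}.$$

*(b) Every prefix-free scheme with guaranteed distortion $\delta$ satisfies $\mathbb E[e^{\jmath(X^n,\delta)-|M|}]\le1$. Consequently,*
$$\mathbb P\big(|M|-\jmath(X^n,\delta)\le-\gamma\big)\le e^{-\gamma}.$$

*Proof.* (a) Fix $x^n$ and write $\Delta=\Delta_{x^n}$. Work in an eigenbasis of $\Delta$, with eigenvalues $\delta_1\le\delta_2\le\cdots$. Take a Cholesky factorization $\Omega_n=LL^*$ with $L$ upper triangular. Its $a$-th column $l_a$ lies in $\{\Delta\le\delta_a\}$. Let
$$q(a)=\|l_a\|^2,\quad\phi_a=\frac{l_al_a^*}{q(a)},\quad\tilde Z=\sum_aq(a)e^{-\lambda\delta_a},\quad p(a)=\frac{q(a)e^{-\lambda\delta_a}}{\tilde Z}.$$
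Lemma 3 gives a scheme with guaranteed distortion $\delta=\delta_a$.

Since $L$ and $L^{-1}$ are upper triangular, the function
$$L(z):=e^{z\Delta}Le^{-z\Delta}\tag{9}$$
and its inverse are bounded on $\mathcal G$. Also, $L(it)L(it)^*=e^{it\Delta}\Omega_ne^{-it\Delta}$. Let $A$ be the maximizer in Theorem 1. By (7), we may apply (4) to $c_n^{-1/2}\bigotimes_iA_{x_i}$, which gives
$$e^{-\alpha(x^n)}\le c_n\|e^{-\lambda\Delta/2}L(\lambda/2)\|^2=c_n\tilde Z.\tag{10}$$
Thus $p(a)/q(a)\le c_ne^{\jmath(x^n,\delta_a)}$. Lemma 3 gives $\mathbb E[Kq(a)/p(a)]\le2$, and Markov's inequality proves (a). For later use, we note that
$$D_{\rm KL}(p\|q)+\lambda\mathbb E[\delta\mid x^n]=-\log\tilde Z\le\alpha(x^n)+\log c_n.\tag{11}$$

(b) Fix $m$, and split $\tau_{x^n,m}=\sum_\delta\tau_{x^n,m,\delta}$ according to the value of $\delta$. Let $A'_{x^n}(z)$ be the block row, indexed by $\delta$, with blocks
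$$e^{z(\Delta_{x^n}-\delta)}\tau_{x^n,m,\delta}^{1/2}.$$
The support condition makes these blocks bounded on $\mathcal G$. By (1), $A'$ is admissible with $s\equiv\sigma_m$. Moreover,
$$v_{x^n}(A')=\sum_\delta e^{-\lambda\delta}\operatorname{tr}\tau_{x^n,m,\delta}.$$
Hence (3) reads $\mathbb E[e^{\jmath(X^n,\delta)}\mathbf 1\{M=m\}]\le1$. Multiply by $e^{-|m|}$, sum over $m$, and use Kraft's inequality. ∎

## IV. Expected Length

Let $\ell_n(D)$ be the infimum of $\mathbb E|M|$ over prefix-free $D$-semifaithful schemes of blocklength $n$.

**Corollary 5** (Rate of $D$-semifaithful compression). *For every $D>0$,*
$$\lim_{n\to\infty}\frac{\ell_n(D)}n=R_0(D):=\sup_{\lambda>0}\{F(\lambda)-\lambda D\},$$
*and $\ell_n(D)\ge nR_0(D)$ for every $n$.*

*Proof.* The lower bound follows from Corollary 4(b) and Jensen's inequality.

Let $\mathcal C$ be the closure of the set of pairs $(R',D')$ for which some prefix-free scheme, of some blocklength $n$, has $\mathbb E|M|\le nR'$ and $\mathbb E\delta\le nD'$. Concatenation shows that $\mathcal C$ is convex. It contains a point with $D'=0$, since the encoder can send the source verbatim and the decoder can prepare kernel vectors. Corollary 4(b), Lemma 3 and (11) give
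$$\inf_{(R',D')\in\mathcal C}(R'+\lambda D')=F(\lambda).\tag{12}$$
By convex duality, the lower boundary of $\mathcal C$ on $D'>0$ is the continuous function $R_0$.

Given $\epsilon>0$, we can therefore choose a scheme of blocklength $k$ with $\mathbb E\delta<kD$ and $\mathbb E|M|\le k(R_0(D)+\epsilon)$. Apply it to $\lfloor n/k\rfloor$ blocks, and send the remaining symbols verbatim. If the guarantees add up to more than $nD$, the encoder sends all of $X^n$ verbatim instead, using one flag bit. By the law of large numbers, this event has vanishing probability. ∎

We next compare $R_0$ with the rate-distortion function for expected distortion. For a family of states $\tau=(\tau_x)$, write $\bar\tau=\mathbb E[\tau_X]$ and $\chi(\tau)=\mathbb E[S(\tau_X\|\bar\tau)]$. Then
$$R(D)=\min\{\chi(\tau):\mathbb E[\operatorname{tr}\tau_X\Delta_X]\le D\}.$$
Let $\Phi(\tau):=\chi(\tau)+\lambda\mathbb E[\operatorname{tr}\tau_X\Delta_X]$.

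**Theorem 6** (Cost of almost sure distortion). *For every $\lambda>0$, we have $F(\lambda)\ge\min\Phi$. Equality holds if and only if $\Phi$ has a minimizer whose average $\bar\tau$ commutes with every $\Delta_x$. If it has no such minimizer, then $R_0(D)>R(D)$ at every $D>0$ where $-\lambda$ is a subgradient of $R$.*

*Proof.* We begin with two observations. First, let $\tau$ minimize $\Phi$, and let $\sigma=\bar\tau$. Each $\tau_x$ minimizes $S(\cdot\|\sigma)+\lambda\operatorname{tr}(\cdot\,\Delta_x)$. By the Gibbs variational principle,
$$\tau_x\propto\exp(\log\sigma-\lambda\Delta_x),\tag{13}$$
with all operators compressed to the support of $\sigma$. If $\tau_x$ commutes with $\Delta_x$, then this support is invariant under $\Delta_x$, and (13) shows that $\sigma$ commutes with $\Delta_x$.

Second, let $(\tau_{x^n})$ be any family of $n$-letter states. Let $\tilde\tau_x$ be the $i$-th marginal of $\mathbb E[\tau_{X^n}\mid X_i=x]$, averaged over $i$. Mutual information is superadditive for independent inputs and convex in the channel, so
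$$n\Phi(\tilde\tau)\le\mathbb E\big[S(\tau_{X^n}\|\Omega_n)+\lambda\operatorname{tr}\tau_{X^n}\Delta_{X^n}\big].\tag{14}$$

Apply (14) to the states $\tau_{x^n}=\sum_ap(a)\phi_a$ from Corollary 4(a). Data processing gives $S(\tau_{x^n}\|\Omega_n)\le D_{\rm KL}(p\|q)$. By (11),
$$n\min\Phi\le nF(\lambda)+\log c_n-\lambda\xi_n,\qquad\xi_n:=\mathbb E[\delta-\operatorname{tr}\tau_{X^n}\Delta_{X^n}]\ge0.\tag{15}$$
Thus $F(\lambda)\ge\min\Phi$. If an optimal average $\sigma$ commutes with every $\Delta_x$, then the constant family $\sigma^{1/2}$ is admissible. This gives
$$F(\lambda)\le-\mathbb E[\log\operatorname{tr}\sigma e^{-\lambda\Delta_X}]=\min\Phi.$$

Conversely, suppose that $F:=F(\lambda)=\min\Phi$. Let $\Psi'$ be the value of (2) for the data (8), with the base point moved to $b'=\lambda/2+1$. The functions (9) are admissible at blocklength $n$. By Theorem 1, Jensen's inequality and (10),
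$$\begin{aligned}n\Psi'&\ge\mathbb E\log\|e^{-\lambda\Delta/2}L(b')\|^2\\&=\mathbb E\log\Big(\tilde Z\sum_ap(a)\operatorname{tr}\phi_ae^{2(\Delta-\delta_a)}\Big)\\&\ge-nF-\log c_n-2\xi_n.\end{aligned}$$
Since (15) gives $\xi_n=O(\log n)$, we conclude that $\Psi'\ge-F$.

Let $A$ attain $\Psi'$, and define
$$g(z):=\mathbb E\log\|e^{-\lambda\Delta_X/2}A_X(z)\|^2.$$
This function is subharmonic and bounded above. For each real $t$, the family $e^{-it\Delta_x}A_x(z+it)$ is admissible. Hence $g\le-F$ on the line $\operatorname{Re}z=\lambda/2$, and the Phragmén–Lindelöf principle extends this bound to the right of the line. Since $g(b')\ge-F$, the strong maximum principle gives $g\equiv-F$ there.

Each subharmonic term of $g$ is therefore harmonic there. For an analytic vector function $y$, harmonicity of $\log\|y\|^2$ means $\|y\|^2\|y'\|^2=|\langle y,y'\rangle|^2$, so $y$ has a fixed direction. By analytic continuation, on all of $\mathcal G$,
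$$A_x(z)=f_x(z)B_x,\qquad\|e^{-\lambda\Delta_x/2}B_x\|=1,$$
where the $B_x$ are constant matrices and the $f_x$ are bounded analytic scalar functions.

The identity $\mathbb E\log|f_X|^2=-F$ extends to the complement of the discrete set of zeros of the $f_x$. Since every $|f_x|$ is bounded above, it also bounds every $|f_x|$ away from zero. So there are no zeros, and the identity and the bounds hold a.e. on the boundary.

Fix $x^n$, and let $n_x$ be the number of occurrences of $x$. Write
$$B=\bigotimes_iB_{x_i}B_{x_i}^*,\qquad\nu=\sum_x|n_x-n\mathbb P(X=x)|.$$
Admissibility and (7) give a constant $\kappa$ such that, for a.e. $t$,
$$e^{-it\Delta_{x^n}}Be^{it\Delta_{x^n}}\le c_ne^{nF+\kappa\nu}\Omega_n.$$
The long-run average $\bar B$ of the left side over $t$ satisfies the same bound and commutes with $\Delta_{x^n}$. The operator $\tau_{x^n}:=e^{-\lambda\Delta_{x^n}}\bar B$ is a state. By operator monotonicity of the logarithm,
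$$S(\tau_{x^n}\|\Omega_n)+\lambda\operatorname{tr}\tau_{x^n}\Delta_{x^n}\le nF+\kappa\nu+\log c_n.$$
Since $\mathbb E\nu=O(\sqrt n)$, (14) gives $\Phi(\tilde\tau)\le F+o(1)$.

The state $\tau_{x^n}$ is invariant under conjugation by $\bigotimes_ie^{it\Delta_{x_i}}$, so $\tilde\tau_x$ commutes with $\Delta_x$. A limit point of $\tilde\tau$ is a minimizer with the same property. The first observation then shows that its average commutes with every $\Delta_x$.

The last claim follows because $R(D)=\min\Phi-\lambda D$ at the stated values of $D$. ∎

For example, let $\Delta_x=I-\psi_x\psi_x^*$, and suppose that only scalars commute with all the $\Delta_x$. A commuting average must be $I/d$. By (13), this forces $\mathbb E[\psi_X\psi_X^*]=I/d$. Unless the average source state is maximally mixed, we thus have $R_0(D)>R(D)$ whenever $D>0$ and $R(D)>0$.

## V. Projective Distortion Observables

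When each distortion observable is a pass-or-fail test, the analytic functions can be eliminated.

**Corollary 7** (Finite-dimensional formula). *Suppose every $\Delta_x$ is a projector, and let $r=e^{-\lambda/2}$. Then*
$$F(\lambda)=-\sup_{W_0,W_1}\mathbb E\log\big\|(W_0+rW_1)\big(\Pi_X+r(I-\Pi_X)\big)\big\|^2.\tag{16}$$
*The supremum is over $d\times d$ matrices with $W_0$ invertible, $\operatorname{tr}W_0^*W_1=0$ and $\|W_0\|^2+\|W_1\|^2\le1$. Here $\Pi_x$ is the orthogonal projector onto $\ker(\Delta_xW_0)$.*

*Proof.* All distortions are integers, so $\delta$ can be rounded down to an integer. The proof of Corollary 4 then also works on the unit disc, with $e^{-z}$ replaced by the disc variable $\zeta$ and with base point $r$. By (12), the two domains give the same $F(\lambda)$. Substitute $V_x(\zeta)=\zeta^{\Delta_x}A_x(\zeta)$. We find that $-F(\lambda)$ is the supremum of $\mathbb E\log\|V_X(r)\|^2$ over bounded analytic $V_x$ satisfying
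$$\Delta_xV_x(0)=0,\qquad V_xV_x^*\le s\text{ a.e. on the circle}\tag{17}$$
for some state-valued $s$.

Given $W_0,W_1$, let $V_x=(W_0+\zeta W_1)(\Pi_x+\zeta(I-\Pi_x))$. On the circle, the first factor has norm at most one and the second is unitary. Hence (17) holds, and the supremum in (16) is at most $-F(\lambda)$.

Conversely, suppose (17) holds. By Lemma 2, factor $(s+\epsilon I)/(1+d\epsilon)=WW^*$. Let $\Pi_x$ project onto $\ker(\Delta_xW(0))$. The range of $W(0)^{-1}V_x(0)$ lies in this kernel, so
$$(\Pi_x+\zeta^{-1}(I-\Pi_x))W^{-1}V_x$$
is bounded and analytic. Its operator norm is at most $\sqrt{1+d\epsilon}$ on the circle, and hence at $r$. Thus
$$\|V_x(r)\|^2\le(1+d\epsilon)\|W(r)(\Pi_x+r(I-\Pi_x))\|^2.$$

Let $\hat W=W(0)/\|W(0)\|$, and write $W(\zeta)=w(\zeta)\hat W+\zeta\tilde W(\zeta)$ with $\tilde W(\zeta)$ orthogonal to $\hat W$. We have $|w|^2+\|\tilde W\|^2=1$ on the circle, so this sum is at most one at $r$. Take $W_0=w(r)\hat W$ and $W_1=\tilde W(r)$. If $w(r)=0$, approximate it by nonzero values and rescale, which leaves $\Pi_x$ unchanged. Letting $\epsilon\to0$ completes the proof. ∎

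Consider two equiprobable states $\psi_\pm=(\sqrt{p_1},\pm\sqrt{p_2})$ with $p_1>p_2>0$, and let $\Delta_\pm=I-\psi_\pm\psi_\pm^*$. Put $\mathsf Z=\operatorname{diag}(1,-1)$. Replacing $V_\pm$ by the block row $[V_\pm,\mathsf ZV_\mp]/\sqrt2$ makes $s$ diagonal and does not decrease the objective. We can thus take $W_0,W_1$ diagonal.

Let $W_0\propto\operatorname{diag}(a)$ for a unit vector $a$. The diagonal of $\Pi_\pm$ is the probability vector with entries $u_i\propto p_i/|a_i|^2$. Put
$$h:=\sum_iu_i|a_i|^2=(p_1/u_1+p_2/u_2)^{-1}.$$
For fixed $a$, the best squared norm in (16) is the top eigenvalue of
$$\operatorname{diag}\big(r^2+(1-r^2)u_i\big)\,\big(r^2I+(1-r^2)aa^*\big).$$
This matrix has trace $2r^2+(1-r^2)^2h$ and determinant $r^4+r^2(1-r^2)^2u_1u_2$. Therefore $e^{-F(\lambda)}=r^2+(1-r^2)y$, where $y$ is the supremum over $u$ of the larger root of
$$y^2-(1-r^2)hy-r^2(h-u_1u_2)=0.\tag{18}$$

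We can compare this with schemes in which every $\sigma_m$ in (1) is the same product state $\sigma^{\otimes n}$. Apply (4) to tensor products of the single-letter functions (9) for $\sigma$, adding $\epsilon I$ if $\sigma$ is singular. The proof of Corollary 4(b) then limits these schemes to constant $s$, that is, to $W_1=0$. They obtain at best
$$y=\max_uh=(\sqrt{p_1}+\sqrt{p_2})^{-2}.$$
At the maximizing $u$ we have $u_1\ne u_2$, and the left side of (18) at $y=h$ is $r^2(h-u_1)(h-u_2)<0$. Hence product states are strictly suboptimal at every slope.

For $p_1=0.8$, the rate reaches zero at $D=0.2$ under expected distortion. Under almost sure distortion, it reaches zero at
$$D=F'(0+)=1-\max_u\sqrt{h-u_1u_2}\approx0.410,$$
whereas product states need $D=4/9$.

## VI. Exact Channel Simulation

We now turn to the asymptotic quantum counterpart of the strong functional representation lemma [7]. Fix states $\rho=(\rho_x)$. A scheme is *exact* if, for every $x^n$, its reconstruction averaged over the description is $\rho_{x^n}$. Let $\ell_n^{\rm ex}$ be the infimum of $\mathbb E|M|$ over exact prefix-free schemes.

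For $\theta\in(0,1)$, let $\Psi_\theta$ be the value of (2) for
$$\mathcal G=\{0<\operatorname{Re}z<1\},\quad\Lambda_{x,it}(s)=s,\quad\Lambda_{x,1+it}(s)=\rho_x\operatorname{tr}s,\quad T_x=I,\quad b=\theta.$$
The constant family $(\rho_x/d)^{1/2}$ is admissible, so $\Psi_\theta$ is finite. Define
$$R_{\rm ex}:=\sup_{0<\theta<1}\frac{-\Psi_\theta}{1-\theta}.$$

**Theorem 8** (Rate of exact simulation). *We have*
$$nR_{\rm ex}\le\ell_n^{\rm ex}\le nR_{\rm ex}+O(\log n).$$
*Moreover, $R_{\rm ex}\ge\chi(\rho)$, with equality if and only if every $\rho_x$ commutes with $\bar\rho$.*

*Proof.* Consider an exact scheme and any finite set of descriptions. Let $A'_{x^n}$ be the block row with blocks $e^{-(1-z)|m|/2}\tau_{x^n,m}^{1/2}$. On the right boundary, $A'A'^*\le\rho_{x^n}$. On the left boundary, (1) gives $A'A'^*\le\sum_me^{-|m|}\sigma_m$, which has trace at most one. Thus $A'$ is admissible. By (3) and monotone convergence,
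$$\mathbb E\big[e^{\alpha(X^n)-(1-\theta)|M|}\big]\le1.$$
Jensen's inequality gives the lower bound. In particular, $R_{\rm ex}$ is finite.

For the upper bound, fix $x^n$. Following [17], take a spectral decomposition
$$J:=\Omega_n^{-1/2}\rho_{x^n}\Omega_n^{-1/2}=\sum_aj_ae_ae_a^*.$$
Let $l_a=\Omega_n^{1/2}e_a$, $q(a)=\|l_a\|^2$, $\phi_a=l_al_a^*/q(a)$ and $p(a)=j_aq(a)$. Then $\sum_aq(a)\phi_a=\Omega_n$ and $\sum_ap(a)\phi_a=\rho_{x^n}$, so Lemma 3 gives an exact scheme.

Let $A$ be the maximizer for $\Psi_\theta$. By (7), we can apply (4) to $\bigotimes_iA_{x_i}$ and
$$L(z)=c_n^{(1-z)/2}\Omega_n^{1/2}(J+\epsilon I)^{z/2}.$$
Letting $\epsilon\to0$ gives $e^{-\alpha(x^n)}\le c_n^{1-\theta}\sum_ap(a)^\theta q(a)^{1-\theta}$. Hence
$$\mathbb E\Big[\frac1{\theta-1}\log\sum_ap(a)^\theta q(a)^{1-\theta}\Big]\le nR_{\rm ex}+\log c_n.$$
The distributions $p,q$ do not depend on $\theta$. Letting $\theta\uparrow1$, and using data processing for the first inequality, we obtain
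$$n\chi(\rho)\le\mathbb E[D_{\rm KL}(p\|q)]\le nR_{\rm ex}+\log c_n.$$
This proves the upper bound and $R_{\rm ex}\ge\chi(\rho)$.

Write $\sigma=\bar\rho$. If every $\rho_x$ commutes with $\sigma$, then Lemma 3, applied to $\sigma^{\otimes n}$ in a common eigenbasis with $\rho_{x^n}$, attains the rate $\chi(\rho)$.

Conversely, suppose $R_{\rm ex}=\chi(\rho)$. Let $A$ attain $\Psi_\theta$, and put $\eta=1-\theta$. Let $\Pi_x$ be the support projector of $\rho_x$. The function $(I-\Pi_x)A_x$ vanishes on the right boundary, and hence everywhere. We use the interpolating family familiar from [24], with powers taken on supports:
$$U_x(z)=\rho_x^{(1-z)/2}\sigma^{-(1-z)/2},\qquad H_x=U_xA_x.$$
On the left boundary, $\mathbb E[U_X^*U_X]\le I$. On the right boundary, each $U_x$ is a contraction. Therefore $\mathbb E\|H_X\|^2\le1$ on both boundaries, which gives
$$\mathbb E\|H_X(\theta)\|^2+\mathbb E\int\|H_X-H_X(\theta)\|^2d\mu\le1.\tag{19}$$

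The left boundary has harmonic measure $\eta$. It follows that $\|A_x(\theta)\|\le1$ and
$$A_x(\theta)A_x(\theta)^*\le\int A_xA_x^*\,d\mu\le\theta\rho_x+\eta I.$$
Since $\Psi_\theta\ge-\eta R_{\rm ex}$, each $\|A_x(\theta)\|$ tends to one as $\eta\to0$. Thus $A_x(\theta)A_x(\theta)^*\to\rho_x$, and likewise $H_x(\theta)H_x(\theta)^*\to\rho_x$. Also,
$$\Pi_xU_x(\theta)^*U_x(\theta)\Pi_x=\Pi_x+\eta\Pi_x(\log\rho_x-\log\sigma)\Pi_x+O(\eta^2).$$
Consequently,
$$\mathbb E\log\|H_X(\theta)\|^2=\Psi_\theta+\eta\chi(\rho)+o(\eta)\ge-o(\eta).$$
By Jensen's inequality, the integral term in (19) is $o(\eta)$.

At $1+it$, the density of $\mu$ is $\sin(\pi\theta)/(2\cosh\pi t+2\cos\pi\theta)$. For $|t|\le1$ and $\theta\ge1/2$, this is at least a constant times $\eta$. Along a subsequence, we therefore have $H_x(1+it)H_x(1+it)^*\to\rho_x$ for a.e. $t\in[-1,1]$. Since $H_xH_x^*\le U_x\rho_xU_x^*$ on this boundary, conjugating by $\rho_x^{it/2}$ gives
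$$\rho_x\le\Pi_x\sigma^{it/2}\rho_x\sigma^{-it/2}\Pi_x.$$
Comparing traces shows that $\sigma^{it/2}\rho_x\sigma^{-it/2}=\rho_x$. By continuity this holds for all $|t|\le1$, so $\rho_x$ commutes with $\sigma$. ∎

Using a product state in place of $\Omega_n$ gives the simpler bound
$$R_{\rm ex}\le\hat I:=\inf_{\sigma>0}\mathbb E[\hat S(\rho_X\|\sigma)].$$
Here the infimum is over states, and $\hat S(\rho\|\sigma)=\operatorname{tr}\sigma J\log J$, with $J=\sigma^{-1/2}\rho\sigma^{-1/2}$, is the Belavkin–Staszewski relative entropy [25], which is additive over tensor products. This bound is tight for pure states.

**Corollary 9** (Pure states). *If $\rho_x=\psi_x\psi_x^*$ for every $x$, then*
$$R_{\rm ex}=\hat I=\inf_{\sigma>0}\mathbb E\big[\log(\psi_X^*\sigma^{-1}\psi_X)\big].$$

*Proof.* The columns of an admissible $A_x$ are multiples of $\psi_x$. On the left boundary, $\|A_x\|^2\psi_x\psi_x^*\le s$, so $\|A_x\|^2\le1/(\psi_x^*(s+\epsilon I)^{-1}\psi_x)$ for every $\epsilon>0$. Hence $\mathbb E\log\|A_X\|^2$ is at most $-\hat I$ on the left boundary, and at most $0$ on the right. Subharmonicity gives $\Psi_\theta\le-(1-\theta)\hat I$. ∎

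For the two states of Section V with $p_1=0.8$, exact simulation costs $\log_21.8\approx0.848$ bits per symbol. The Holevo information is approximately $0.722$ bits.

For mixed states, both inequalities in $\chi(\rho)\le R_{\rm ex}\le\hat I$ can be strict. Take the equiprobable states
$$\rho_\pm=\frac12\begin{pmatrix}1+u&\pm w\\\pm w&1-u\end{pmatrix},\qquad u,w>0,\quad u^2+w^2<1.$$
The first inequality is strict by Theorem 8. For the second, write $\hat S(\rho_x\|\sigma)=-\operatorname{tr}\rho_x\log Y_x$, where $Y_x=\rho_x^{-1/2}\sigma\rho_x^{-1/2}$. By convexity and symmetry, a positive diagonal $\sigma$ attains $\hat I$. If $R_{\rm ex}=\hat I$, then $\sigma^{\otimes2}$ is also optimal for two letters.

The derivative of the matrix logarithm at $Y$ in direction $H$ is $\int Y^{-(1+it)/2}HY^{-(1-it)/2}\beta(t)\,dt$, where $\beta(t)=\pi/(2\cosh\pi t+2)$ is a probability density [24]. The optimality conditions for $k=1,2$ letters are therefore $\int N(t)^{\otimes k}\beta(t)\,dt=I$, where
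$$N(t)=\mathbb E\big[\rho_X^{-1/2}Y_X^{-(1-it)/2}\rho_XY_X^{-(1+it)/2}\rho_X^{-1/2}\big].$$
They give $\int(N-I)^{\otimes2}\beta\,dt=0$. Taking the trace against the swap operator shows that $N\equiv I$.

By symmetry, $N$ is the diagonal part of the term with $X=+$. Since $\sigma\ne\rho_+$, the matrix $Y_+$ has distinct eigenvalues. Let $e_1,e_2$ be its eigenvectors, and let $g_a=\rho_+^{-1/2}e_a$. For $N$ to be constant, $(e_1^*\rho_+e_2)\,g_1g_2^*$ must have zero diagonal.

If $g_1g_2^*$ has zero diagonal, then $g_1,g_2$ lie along the two coordinate axes, and $g_1^*\rho_+g_2=0$ contradicts $w>0$. If $e_1^*\rho_+e_2=0$, then $\rho_+$ commutes with $\sigma$, so $\sigma=I/2$ and $N=2\bar\rho\ne I$. Hence $R_{\rm ex}<\hat I$.

Two questions remain open. Our schemes use the encoder's knowledge of $x^n$, and we do not know the zero-error rates when the source is itself quantum. Also, the $O(\log n)$ bound in Corollary 4 allows the guaranteed distortion to vary. For the fixed level $nD$, we have determined only the first-order rate.
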